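# AN ELEMENTARY PROOF OF THE $n^{-2/3}$ COVERAGE BOUND FOR HYBRID RESAMPLING INTERVALS WITH EXOGENOUS REGRESSORS AND GARCH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Tsang (2021, Theorem 1) state that their post-selection hybrid resampling interval has coverage error $O(n^{-2/3})$ in martingale regression models. We show that this fails for general predictable regressors: in an autoregression with ARCH errors, the coverage error does not tend to zero. We prove the stated rate when the regressors are independent of the errors. We assume stationary GARCH(1,1) errors with Student or normal innovations and eight moments, a fixed number of relevant variables, and explicit conditions on the design and signal strength. The proof conditions on the residuals and on the absolute errors, and needs no mixing theory or Edgeworth expansion for dependent data.

**Key words and phrases:** coverage error, double block bootstrap, GARCH, hybrid resampling, orthogonal greedy algorithm, sign symmetry

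## 1. Introduction and Background

Suppose that we observe

$$y_t=\sum_{j=1}^{p_n}\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

with errors

$$\varepsilon_t=\sigma_t\xi_t,\qquad \sigma_t^2=\omega+a\varepsilon_{t-1}^2+b\sigma_{t-1}^2,\tag{1.2}$$

where the $\xi_t$ are i.i.d. standardized Student $t$ or standard normal variables. Dai and Tsang (2021) select a set $\hat J$ of regressors by the orthogonal greedy algorithm (OGA) and the information criterion HDBIC of Ing and Lai (2011). They then construct an interval for each selected coefficient. Their Theorem 1 gives this interval a coverage error of $O(n^{-2/3})$ when the resampled blocks have length proportional to $n^{1/3}$. That theorem is our subject. We do not treat their separate result on change-point models.

### 1.1 Hybrid resampling and the double block bootstrap

Hybrid resampling (Chuang and Lai (2000)) inverts tests whose critical values are simulated under each hypothesized parameter value. Tsang and Dai (2020) and Dai and Tsang (2021) simulate the errors by the double block bootstrap of Lee and Lai (2009).

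Lee and Lai obtain the rate $n^{-2/3}$ for calibrated and Studentized confidence bounds for a smooth function of a mean. Like Götze and Künsch (1996), they rely on the Edgeworth theory of Götze and Hipp (1983). Their preprint assumes more than 35 moments, exponential mixing and a conditional Cramér condition. It covers many series other than (1.2), but it does not treat regression residuals or variable selection.

### 1.2 Scope of the results

The article of Dai and Tsang refers to regularity conditions without listing them, and places its proof in an online supplement that was not available to us. We therefore state our own conditions. Our comparison of proofs is with the argument of Lee and Lai, on which the article bases its method.

We do not prove the theorem for all martingale regressions, because it is false in that generality (Theorem 2). We prove it, at the full rate, for exogenous regressors under conditions (A1)–(A3) below (Theorem 1). These conditions cover the regressor process in the simulation study of Dai and Tsang.

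### 1.3 Sources of the ideas

Conditioning on residuals goes back to Fisher (1934), and conditioning on the absolute values of symmetric errors appears in Efron (1969). The Fourier estimate for independent summands and the inversion of quantiles are classical; see Feller (1971, Chapter XVI) and Hall (1992). The selection argument follows Tropp (2004), Cai and Wang (2011), and Ing and Lai (2011). The mechanism behind Theorem 2 is known for i.i.d. residual resampling (Gonçalves and Kilian (2004)); we show that blocking does not remove it when the regressors are held fixed.

Section 2 states the results and Section 3 discusses them. Sections S1 and S2 contain the proofs.

## 2. Coverage of Hybrid Resampling Intervals

### 2.1 Confidence intervals with exogenous regressors

Write $|\cdot|$ for the Euclidean norm. Center the response $\mathbf Y$ and the columns $\mathbf X_i$ at their sample means, and scale the columns so that $|\mathbf X_i|^2=n$. At each of $K_n$ steps, OGA adds the column having the largest absolute inner product with the current least squares residual. Among the resulting sets $A$, HDBIC chooses the one minimizing

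$$n\log \mathrm{RSS}_A+\#A\,\log n\log p_n,$$

where $\mathrm{RSS}_A$ is the residual sum of squares.

Let $\hat\beta_j$ and $\hat{\mathbf w}$ be the least squares estimate and residual vector for $\hat J$. Put $s^2=|\hat{\mathbf w}|^2/(n-\#\hat J)$, and let $c_{jj}$ be the diagonal entry of $(\mathbf X_{\hat J}^T\mathbf X_{\hat J})^{-1}$ belonging to $j$. The statistic for testing $\beta_j=\theta$ is

$$R_j=(\hat\beta_j-\theta)/(s\sqrt{c_{jj}}).\tag{2.1}$$

Take block lengths $k\le\ell$, both of exact order $n^{1/3}$; for example, $k=\lfloor\ell/2\rfloor$. For a vector $\mathbf x$, write $\mathbf x[t]=(x_{t+1},\dots,x_{t+k})$.

> **Algorithm 1** (double block bootstrap)
>
> INPUT: $\hat{\mathbf w}$.
>
> Step 1: Draw $m=\lfloor n/\ell\rfloor$ independent offsets uniformly from $\{0,\dots,n-\ell\}$.
>
> Step 2: Independently for $i=1,\dots,M=\lceil n/k\rceil$, choose one of these offsets uniformly and add an independent uniform element of $\{0,\dots,\ell-k\}$. Call the result $\tau_i$.
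>
> OUTPUT: $\mathbf w^{**}$, the first $n$ entries of $(\hat{\mathbf w}[\tau_1],\dots,\hat{\mathbf w}[\tau_M])$.

Recompute (2.1), holding $\mathbf X$ and $\hat J$ fixed, from the response $\sum_{i\in\hat J\setminus\{j\}}\hat\beta_i\mathbf X_i+\theta\mathbf X_j+\mathbf w^{**}$. Its distribution function $G$ given the data does not depend on $\theta$. With $\hat u_\gamma=\inf\{x:G(x)\ge\gamma\}$ and fixed $0<\alpha<1/2$, the interval is

$$I_j=\big[\hat\beta_j-s\sqrt{c_{jj}}\,\hat u_{1-\alpha},\ \hat\beta_j-s\sqrt{c_{jj}}\,\hat u_\alpha\big].\tag{2.2}$$

As usual, we disregard Monte Carlo error in the quantiles. Dai and Tsang also suggest taking $m=\#\hat J$; we follow the hypothesis $\ell\propto n^{1/3}$ of their theorem instead.

In the following conditions, $c_0$ and $C_0$ are positive constants.

**(A1)** The errors are the stationary solution of (1.2), with $\omega>0$, $a,b\ge0$, $a+b<1$ and $E\varepsilon_t^8<\infty$.

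**(A2)** The matrix $\mathbf X$ is nonrandom. A nonrandom set $J$ of fixed size $d\geq 1$ contains the support of $\boldsymbol\beta$, and $\lambda_{\min}(\mathbf X_J^T\mathbf X_J/n)\ge c_0$. For $i\in J$,

$$\sum_tx_{ti}^8\le C_0n,\qquad \sum_{r=1}^k\Big(\sum_{t\equiv r\ (\mathrm{mod}\ k)}x_{ti}\Big)^2\le C_0n.$$

**(A3)** The set $J$ equals the support of $\boldsymbol\beta$, $p_n\to\infty$, $d\le K_n\le p_n$ and $K_n\log(np_n)=o(n)$. With $\beta_{\min}=\min_{i\in J}|\beta_i|$,

$$\log n\log p_n=o\{n\min(1,\beta_{\min}^2)\}.$$

Every column satisfies $\sum_tx_{ti}^4\le C_0n$, and $\lambda_{\min}(\mathbf X_A^T\mathbf X_A/n)\ge c_0$ whenever $\#A\le K_n$. For $i\notin J$, the vector $(\mathbf X_J^T\mathbf X_J)^{-1}\mathbf X_J^T\mathbf X_i$ has $\ell^1$ norm at most $1-c_0$.

The last inequality in (A2) is a short-memory condition. Condition (A3) is used only for selection; its last part is Tropp's exact recovery condition.

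**Theorem 1.** *Assume (A1) and (A2), and let $k\le\ell$ both have exact order $n^{1/3}$. For any selection rule and any $j\in J$,*

$$\big|P(j\in\hat J,\ \beta_j\in I_j)-(1-2\alpha)\big|\le Cn^{-2/3}+P(\hat J\ne J).\tag{2.3}$$

*If (A3) also holds and $\hat J$ is chosen by OGA+HDBIC, then $P(\hat J\neq J)=O(n^{-1})$, so the coverage error is $O(n^{-2/3})$.*

The bounds are uniform over designs satisfying the conditions. By conditioning, the coverage error is also $O(n^{-2/3})$ for a random design that is independent of the errors and satisfies the conditions with probability $1-O(n^{-2/3})$.

### 2.2 Failure for predictable regressors

Let $\xi_t$ be normal, $b=0$ and $\omega=1-a$, with $a>0$ small enough that $E\varepsilon_t^{16}<\infty$. Consider the stationary autoregression

$$y_t=\beta y_{t-1}+\varepsilon_t,\qquad 0<\beta<1,\qquad x_{t1}=y_{t-1}.\tag{2.4}$$

Either take $p_n=1$, or take $p_n=n$ and $1\le K_n=o(\sqrt{n/\log n})$, with the other regressors i.i.d. standard normal and independent of the errors. We report $I_1$ on the original scale of $x_{t1}$.

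**Theorem 2.** *In model (2.4), with OGA+HDBIC and the block lengths of Theorem 1, $P(\hat J=\{1\})\to1$ and*

$$P(1\in\hat J,\ \beta\in I_1)\to2\Phi\{\Phi^{-1}(1-\alpha)/\varsigma\}-1<1-2\alpha,$$

*where $\Phi$ is the standard normal distribution function and*

$$\varsigma^2=1+\frac{a(1-\beta^2)\operatorname{Var}(\varepsilon_0^2)}{1-a\beta^2}.$$

Decreasing $a$ makes any prescribed number of moments finite, so requiring more moments does not remove the failure.

## 3. Example and Discussion

### 3.1 A factor design

Dai and Tsang simulate $x_{ti}=f_t+z_{ti}$ with $f_t=0.9f_{t-1}+\tilde z_t$ and $f_0=0$, where all the $z$'s are independent standard normal variables. Suppose that $p_n\to\infty$ at most polynomially, the nonzero coefficients are fixed, and $K_n$ is as in (A3). The design inequalities then hold outside an event whose probability is smaller than every power of $1/n$.

Indeed, each centered column is Gaussian with covariance of bounded operator norm. Apply Gaussian concentration to the two seminorms in (A2), whose Lipschitz constants are at most $1$ and $\sqrt M$. This gives those bounds for every column, with total failure probability $O(p_ne^{-cn^{1/4}})$.

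Concentration of $|\mathbf X_i\pm\mathbf X_{i'}|$ before scaling makes all sample correlations close to $\rho=1/1.19$. The $\ell^1$ norm in (A3) is therefore close to $d\rho/\{1+(d-1)\rho\}<1$. Finally, projecting out the constant vector and $(f_t)$ leaves a standard Gaussian matrix with $n-2$ rows. Each submatrix of $K_n$ columns has least singular value at least $\sqrt n/2$ except with probability $e^{-cn}$ (Davidson and Szarek (2001)). A union bound gives the eigenvalue condition.

### 3.2 Where the proof becomes simpler

Put $S=(\hat\beta_j-\beta_j)/\sqrt{c_{jj}}$. The difficulty is that $S$ and its random threshold $s\hat u_\gamma$ are dependent. Three observations replace their joint Edgeworth expansion.

1. The threshold depends only on the residuals, given which $S$ has a smooth density. A first-order Taylor expansion therefore handles its randomness.
2. The leading random term of the threshold is a quadratic form. Given the absolute errors, its joint Fourier transform with $S$ is expressed by explicit products of sines and cosines.
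3. Given Step 1 of Algorithm 1, the resampled blocks are independent. Symmetry makes their total third moment negligible, so a normal approximation suffices.

Beyond elementary probability, Theorem 1 uses only the three classical inequalities stated below. The simplification depends on the symmetry and smooth density in (1.2). We do not claim that fixed $d$, eight moments or (A3) is necessary.

## Supplementary Materials

## S1 Proof of Theorem 1

Rescale so that $E\varepsilon_t^2=1$, and put $\delta=n^{-1/3}$. Thus $k,\ell\asymp\delta^{-1}$ and $m,M\asymp\delta^{-2}$. We take $n$ large and write $\lesssim$ for inequality up to a constant. Write $Z=O_r(\eta)$ when $\|Z\|_r=(E|Z|^r)^{1/r}\lesssim\eta$, where $E$ includes the resampling. We use the following inequalities.

* **Burkholder (1973).** For martingale differences $D_t$ and $r\ge2$, $\|\sum D_t\|_r\le C_r(\sum\|D_t\|_r^2)^{1/2}$.
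* **Hoeffding (1963).** For independent uniform signs $e_t$, $P(|\sum c_te_t|>y|\mathbf c|)\le2e^{-y^2/2}$.
* **Esseen** (Feller (1971, Section XVI.3)). Let distribution functions $F,F_0$ have characteristic functions $f,f_0$, with $F_0$ normal of variance at least $1/2$. For $T>0$, $\sup|F-F_0|\lesssim\int_0^T|f-f_0|\,du/u+1/T$.

Until Section S1.5, the interval is computed with $J$ in place of $\hat J$. Let $H$ be the orthogonal projection onto the span of $\mathbf 1$ and $\mathbf X_J$. Then

$$\hat{\mathbf w}=(I-H)\boldsymbol\varepsilon,\qquad S=\mathbf v\cdot\boldsymbol\varepsilon,$$

where $\mathbf v$ is a nonrandom unit vector in the span of $\mathbf X_J$. By (A2), every unit vector $\mathbf x$ in the range of $H$ satisfies $\sum x_t^8\lesssim n^{-3}$. In particular,

$$\sum v_t^4\lesssim n^{-1},\qquad \#\{t:v_t^2\ge1/(2n)\}\ge cn.\tag{S.1}$$

The second bound follows by Cauchy–Schwarz, because these indices contribute at least $1/2$ to $\sum v_t^2$.

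### S1.1 Conditioning on the absolute errors

Let $\mathcal G_t=\sigma(\xi_{t'}:t'\le t)$. The volatilities depend only on the absolute innovations. Hence, given $\mathcal G_t$ and all absolute innovations, the signs of the errors after time $t$ are independent and uniform.

**Lemma 1.** *For nonrandom coefficients $c_t$,*

$$\sum c_t\varepsilon_t=O_8(|\mathbf c|),\qquad \sum c_t(\varepsilon_t^2-1)=O_4(|\mathbf c|),\qquad P\Big(\sum_{t=1}^n\varepsilon_t^4>Cn\Big)\lesssim n^{-1}.$$

*For a finite set $I$ of times after $t$,*

$$E\Big\{\prod_{r\in I}\cos^2(c_r\varepsilon_r)\,\Big|\,\mathcal G_t\Big\}\le\exp\Big\{-c\sum_{r\in I}\min(1,c_r^2)\Big\}.\tag{S.2}$$

*Proof.* We have $\sigma_{t+1}^2=\omega+(a\xi_t^2+b)\sigma_t^2$. Stationarity and finite moments force $\rho_r=E(a\xi_t^2+b)^r<1$ for $r=1,2$. Up to stationary martingale differences in $L^4$ and $L^2$, respectively, $\sigma_{t+1}^2-1$ and $\sigma_{t+1}^4-E\sigma_0^4$ equal

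$$\rho_1(\sigma_t^2-1)\quad\text{and}\quad\rho_2(\sigma_t^4-E\sigma_0^4)+2\omega\rho_1(\sigma_t^2-1).$$

Iteration expresses $\varepsilon_t^2-1$ and $\varepsilon_t^4-E\varepsilon_0^4$ as absolutely summable combinations of shifted martingale difference sequences. Burkholder's and Chebyshev's inequalities give the first three assertions.

Since $\xi_t$ has a density and unit variance, $E\cos^2(y\xi_t)\le e^{-c\min(1,y^2)}$. Condition successively, starting from the last time in $I$, and use $\sigma_r^2\ge\omega$ to obtain (S.2). ∎

Call $Q=\hat{\mathbf w}^Tq\hat{\mathbf w}-\operatorname{tr}q$ a *banded form* if $q$ is nonrandom and symmetric, $|q_{tt'}|\lesssim1/n$, and $q_{tt'}=0$ for $|t-t'|\ge k$.

**Lemma 2.** *We have $\sup_x|P(S\le x)-\Phi(x)|\lesssim\delta^2$. Every banded form satisfies*

$$Q=O_2(\delta),\qquad |E(Qe^{iuS})|\lesssim\delta^2e^{-c\min(u^2,n)}.$$

*Proof.* Averaging $e^{iuS}$ over the signs gives $\Pi=\prod_t\cos(uv_t\varepsilon_t)$. By (S.1) and (S.2),

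$$\|\Pi\|_2\le e^{-c\min(u^2,n)},\tag{S.3}$$

even if two factors are omitted. Since $|\cos y-e^{-y^2/2}|\le y^4$,

$$\Pi=\exp\Big(-\frac{u^2}2\sum v_t^2\varepsilon_t^2\Big)+O_2(u^4/n).$$

The sum in the exponent has mean $1$ and variance $O(1/n)$. Thus

$$|E\Pi-e^{-u^2/2}|\lesssim u^4/n,\qquad\|\Pi-e^{-u^2/2}\|_2\lesssim(1+u^4)/\sqrt n.\tag{S.4}$$

Combine (S.3) and (S.4) using $\min(x,y)\le x^{2/3}y^{1/3}$. This bounds $|E\Pi-e^{-u^2/2}|$ by $C\delta^2|u|^{8/3}e^{-cu^2}$ for $u^2\le n$. For larger $|u|$, the bound is $Ce^{-cn}$. Esseen's inequality with $T=n$ proves the first assertion.

Put $\tilde q=(I-H)q(I-H)$. The absolute row sums of $q$ are $O(\delta^2)$, and $\tilde q-q$ has bounded rank. The trace and Frobenius norm of $\tilde q-q$ are therefore $O(\delta^2)$, and

$$\sum\tilde q_{tt'}^2\lesssim\delta^2,\qquad\sum\tilde q_{tt}^2\lesssim n^{-1},\qquad\sum|\tilde q_{tt'}v_tv_{t'}|\lesssim\delta^2.\tag{S.5}$$

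Decompose

$$Q=\operatorname{tr}(\tilde q-q)+D+\sum_{t\ne t'}\tilde q_{tt'}\varepsilon_t\varepsilon_{t'},\qquad D=\sum\tilde q_{tt}(\varepsilon_t^2-1).$$

Here $D=O_2(n^{-1/2})$, and products belonging to different unordered pairs are orthogonal. Hence $Q=O_2(\delta)$.

For the Fourier bound, (S.3) handles the constant term. Since $ED=0$, (S.3) and (S.4) give

$$|E(D\Pi)|\lesssim\min\{(1+u^4)/n,\ e^{-c\min(u^2,n)}\},$$

which suffices by the same interpolation. For $t\ne t'$, averaging over the signs gives

$$E(\varepsilon_t\varepsilon_{t'}e^{iuS})=-E\Big\{\varepsilon_t\sin(uv_t\varepsilon_t)\,\varepsilon_{t'}\sin(uv_{t'}\varepsilon_{t'})\prod_{r\ne t,t'}\cos(uv_r\varepsilon_r)\Big\}.$$

By Cauchy–Schwarz, its modulus is at most $C\min(1,u^2|v_tv_{t'}|)e^{-c\min(u^2,n)}$. Sum using (S.5) if $u^2\le n$, and using $\sum|\tilde q_{tt'}|\lesssim n$ otherwise. ∎

### S1.2 Conditioning on the residuals

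**Lemma 3.** *Fix $z\in\mathbb R$ and a banded form $Q$. If $Z$ is a function of $\hat{\mathbf w}$ with $E\min(1,|Z-z-Q|)\lesssim\delta^2$, then $P(S=Z)=0$ and $P(S\le Z)=\Phi(z)+O(\delta^2)$.*

*Proof.* Put $\boldsymbol\varepsilon^\perp=\boldsymbol\varepsilon-S\mathbf v$ and $\mathcal R=\sigma(\sigma_1,\boldsymbol\varepsilon^\perp)$. Both $Z$ and $Q$ are $\mathcal R$-measurable. If $f_\xi$ is the innovation density, then given $\mathcal R$ the variable $S$ has density

$$g(x)\propto\prod_{t=1}^n\frac{f_\xi(e_t/\sigma_t)}{\sigma_t},\qquad\mathbf e=\boldsymbol\varepsilon^\perp+x\mathbf v,\qquad\sigma_t^2=\omega_t+a\sum_{r=1}^{t-1}b^{r-1}e_{t-r}^2.$$

Here $\omega_t\ge\omega$ does not depend on $x$. In particular, $P(S=Z)=0$.

Set $\eta_t^2=v_t^2+a\sum_{r=1}^{t-1}b^{r-1}v_{t-r}^2$, so that $\sum\eta_t^2\lesssim1$ and $\sum\eta_t^4\lesssim1/n$. Differentiation in $x$ and Cauchy–Schwarz give $|\sigma_t'|\le\eta_t$ and $0\le\sigma_t\sigma_t''\le\eta_t^2$. The first two derivatives of $e_t/\sigma_t$ are consequently bounded by $C\eta_t(1+|e_t|)$ and $C\eta_t^2(1+|e_t|)$. Student and normal densities satisfy $|(\log f_\xi)'(y)|\lesssim|y|$ and $|(\log f_\xi)''|\lesssim1$. Therefore

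$$|(\log g)''(x)|\lesssim\sum\eta_t^2(1+e_t^2)\lesssim1+x^2+\sum\eta_t^2(\varepsilon_t^\perp)^2.$$

The last sum is at most $2\sum\eta_t^2\varepsilon_t^2+CS^2/n=O(1)+O_4(n^{-1/2})$. It is thus bounded by a constant on an event $\Omega\in\mathcal R$ with $P(\Omega^c)\lesssim n^{-2}=\delta^6$. On $\Omega$, for $|x-z|\le1$,

$$1\ge\int_{-1}^1g(x+y)\,dy\gtrsim g(x)\int_{-1}^1e^{yg'(x)/g(x)}\,dy\gtrsim g(x)+|g'(x)|.\tag{S.6}$$

Let $F$ be the distribution function of $g$. On $\Omega$,

$$|F(Z)-F(z)-g(z)Q|\lesssim\min(1,|Z-z-Q|)+Q^2.$$

This follows from Taylor's formula if $|Q|$ and $|Z-z-Q|$ are both at most $1/2$, and is immediate otherwise. Taking expectations and using Lemma 2 gives

$$P(S\le Z)=\Phi(z)+E\{Qg(z);\Omega\}+O(\delta^2).$$

Let $K(x)=\delta^{-1}(1-|x|/\delta)_+$. By (S.6), $E\{K(S-z)\mid\mathcal R\}=g(z)+O(\delta)$ on $\Omega$. Thus $E\{Qg(z);\Omega\}$ differs from $E\{QK(S-z)\}$ by at most

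$$C\delta\|Q\|_1+\delta^{-1}\|Q\|_2P(\Omega^c)^{1/2}\lesssim\delta^2.$$

Finally, Fourier inversion and Lemma 2 give

$$|E\{QK(S-z)\}|\le\int|E(Qe^{iuS})|\min\{1,4/(\delta u)^2\}\,du\lesssim\delta^2.\qquad∎$$

### S1.3 The resampling distribution

Let $E^*$ denote expectation given the data, and $E^{**}$ expectation given the data and Step 1. Write $\tau$ for a generic $\tau_i$ and $\pi_t=P(\tau=t)$. Then

$$\pi_t\le(n-\ell+1)^{-1},\quad\text{with equality for }\ell-k\le t\le n-\ell.\tag{S.7}$$

Put $\mathbf h=H\boldsymbol\varepsilon$, $B=\boldsymbol\varepsilon[\tau]$ and $W=\hat{\mathbf w}[\tau]=B-\mathbf h[\tau]$. Lemma 1 gives $|\mathbf h|=O_8(1)$. Since $\sum h_t^8\lesssim n^{-3}|\mathbf h|^8$,

$$E|\mathbf h[\tau]|^8\lesssim k^4n^{-1}E\sum h_t^8\lesssim\delta^8.\tag{S.8}$$

**Lemma 4.** *Let $r\in\{2,4\}$. If $Z$ is a function of $\tau$ and the data, then $E^{**}Z-E^*Z=O_r(\delta\|Z\|_r)$. If $Z=f(B)$ with $f$ nonrandom, then also*

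$$E^*Z=\sum_t\pi_tE\{f(\boldsymbol\varepsilon[t])\mid\mathcal G_t\}+O_r(\delta\|Z\|_r).$$

*The displayed sum vanishes when $f$ is odd.*

*Proof.* Given the data, $E^{**}Z$ is an average of $m$ i.i.d. variables with mean $E^*Z$. Each has $L^r$ norm at most $\|Z\|_r$, so Burkholder's inequality gives the first assertion.

For the second, $E^*Z=\sum\pi_tf(\boldsymbol\varepsilon[t])$. After subtracting the conditional means, the terms in each residue class modulo $k$ are martingale differences. The $k$ classes together contribute at most $Ck(n/k)^{1/2}n^{-1}\|Z\|_r\lesssim\delta\|Z\|_r$. The last assertion follows from sign symmetry. ∎

The resampled statistic is $R^{**}=\mathbf v\cdot\mathbf w^{**}/s^{**}$, where $s^{**}=|(I-H)\mathbf w^{**}|/\sqrt{n-d}$. Set $R^{**}=0$ if $s^{**}=0$.

**Lemma 5.** *We have $s=\frac12(1+|\hat{\mathbf w}|^2/n)+O_2(1/n)$ and $s^{**}=\frac12(1+|\mathbf w^{**}|^2/n)+O_2(1/n)$. Both $s-1$ and $s^{**}-1$ are $O_2(n^{-1/2})$.*

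*Proof.* It suffices to show, for $\mathbf w=\hat{\mathbf w}$ and $\mathbf w=\mathbf w^{**}$, that $|\mathbf w|-\sqrt n$ and $|H\mathbf w|$ are $O_4(1)$. The assertions then follow from $y=\frac12(1+y^2)-\frac12(y-1)^2$ with $y=|(I-H)\mathbf w|/\sqrt n$. For $\hat{\mathbf w}$, use Lemma 1 and $|\mathbf h|=O_4(1)$.

Write $\mathbf w^{**}=\boldsymbol\varepsilon^{**}-\mathbf h^{**}$, resampling both vectors at the same offsets. By (S.8), $|\mathbf h^{**}|=O_4(1)$. For $Z=\sum_if_i(\boldsymbol\varepsilon[\tau_i])$, conditional independence, Lemma 4 and $\delta\sqrt M\lesssim1$ give

$$\|Z-E^*Z\|_4\lesssim\Big(\sum_i\|f_i(B)\|_4^2\Big)^{1/2}.$$

If the $f_i$ are odd, $E^*Z$ obeys the same bound. Thus $\mathbf x\cdot\boldsymbol\varepsilon^{**}=O_4(1)$ for every nonrandom unit vector $\mathbf x$, and $|H\mathbf w^{**}|=O_4(1)$.

For $Z=|\boldsymbol\varepsilon^{**}|^2-n$, the displayed bound is $O(\sqrt n)$. Its conditional mean is a combination of the $\varepsilon_t^2-1$ with bounded coefficients, and so is $O_4(\sqrt n)$. Hence $|\boldsymbol\varepsilon^{**}|-\sqrt n=O_4(1)$. ∎

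**Lemma 6.** *There is a banded form $Q$ such that, for every fixed $L$ and with $\phi=\Phi'$,*

$$\sup_{|x|\le L}|G(x)-\Phi(x)+x\phi(x)Q|=O_1(\delta^2).$$

*Proof.* All remainder bounds below include the supremum over $|x|\le L$ inside the norm.

*Step 1: Independent summands.* Cut $\mathbf v$ into consecutive blocks $\mathbf v_1,\dots,\mathbf v_M$ of length $k$, padding the last with zeros. Let $k_i$ be the unpadded length of block $i$, and define

$$N_i(\mathbf w)=\frac1{2n}\sum_{r\le k_i}(w_r^2-1),\qquad Y_i=\mathbf v_i\cdot W-xN_i(W),\qquad U_i=\mathbf v_i\cdot B.$$

Evaluate $Y_i$ and $U_i$ at $\tau=\tau_i$, so that the $Y_i$ are independent under $P^{**}$. By Lemma 5, $s^{**}=1+\sum_i N_i(\hat{\mathbf w}[\tau_i])+\rho$ with $P(|\rho|>\delta^2)\lesssim\delta^2$. When $|\rho|\le\delta^2$, we have $s^{**}>0$ and

$$R^{**}\le x\iff\sum Y_i\le x+x\rho.\tag{S.9}$$

*Step 2: Moments.* Put $\vartheta_i=|\mathbf v_i|+\delta$. Since $\sum|\mathbf v_i|^4\le k\sum v_t^4\lesssim\delta^2$, Hölder's inequality gives

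$$\sum_i\vartheta_i^r\lesssim\delta^{r-2},\qquad 1\le r\le4.$$

Lemma 1 and (S.8) give $U_i=O_8(\vartheta_i)$, $N_i(W)=O_4(\delta^2)$ and

$$|Y_i-U_i|\le D_i:=|\mathbf v_i||\mathbf h[\tau_i]|+L|N_i(W)|=O_4(\delta\vartheta_i).$$

Because $U_i$ is odd in $B$, Lemma 4 yields

$$E^{**}Y_i=O_4(\delta\vartheta_i),\qquad\bar Y_i:=Y_i-E^{**}Y_i=U_i+O_4(\delta\vartheta_i).\tag{S.10}$$

Let $\mu=\sum E^{**}Y_i$. Let $V$, $\kappa$ and $\lambda$ be the sums of $E^{**}\bar Y_i^2$, $E^{**}\bar Y_i^3$ and $E^{**}\bar Y_i^4$, respectively.

For the mean, put $\mathbf A=\sum\mathbf v_i$. Condition (A2) gives $|\mathbf A|\lesssim1$. By Lemmas 4 and 5 and (S.8), $\mu=\mu_0-x\zeta$, where

$$\mu_0=E^{**}(\mathbf A\cdot W)=O_2(\delta),\qquad\zeta=\tfrac12E^{**}(|\mathbf w^{**}|^2/n-1)=O_2(n^{-1/2}).$$

For the variance, put $V_0=\sum E^{**}(\mathbf v_i\cdot W)^2$. Both $\sum(E^{**}Y_i)^2$ and $\sum E^{**}N_i(W)^2$ are $O_2(\delta^2)$. To bound the cross terms, note that $N_i(W)-N_i(B)=O_4(\delta\sqrt k/n)$, and hence

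$$(\mathbf v_i\cdot W)N_i(W)=U_iN_i(B)+O_2(\delta^3\vartheta_i).$$

The function $U_iN_i(B)$ is odd, so its $E^{**}$-mean is also $O_2(\delta^3\vartheta_i)$. Therefore $V=V_0+O_2(\delta^2)$.

Moreover, $E^*V_0=\hat{\mathbf w}^Tq\hat{\mathbf w}$ with

$$q_{tt'}=\sum_r\pi_r\sum_iv_{i,t-r}v_{i,t'-r},$$

where $v_{i,r}$ is the $r$th entry of $\mathbf v_i$, taken as zero outside $1\le r\le k$. This matrix has trace $1$ and vanishes for $|t-t'|\ge k$. Its entries are $O(1/n)$ by (S.7) and Cauchy–Schwarz. Thus $E^*V_0-1$ is a banded form. Since $\|\sum_i(\mathbf v_i\cdot W)^2\|_2\lesssim1$, Lemmas 2 and 4 give $V-1=O_2(\delta)$.

For the third moment, (S.10) and the oddness of $U_i^3$ give

$$\kappa=O_1\Big(\delta\sum\vartheta_i^3\Big)=O_1(\delta^2).$$

For the fourth moment, let $\bar f_i$ be the average of $f_i(\mathbf w)=(\mathbf v_i\cdot\mathbf w)^4$ over all changes of coordinate signs. Then $\bar f_i(\mathbf w)\le3|\mathbf v_i|^2\sum_rv_{i,r}^2w_r^4$. Apply the first part of Lemma 4 to $f_i$, and the second to $f_i-\bar f_i$, whose conditional means vanish. This gives $E^{**}U_i^4=E^*\bar f_i(B)+O_2(\delta\vartheta_i^4)$. By (S.7) and (S.10),

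$$\lambda\le C\delta^2n^{-1}\sum\varepsilon_t^4+O_2(\delta^3)+O_1(\delta^6).$$

Consequently, on an event $\Gamma$ determined by the data and Step 1, with $P(\Gamma^c)\lesssim\delta^2$, we have $1/2\le V\le2$ and $\lambda\le C_1\delta^2$ for all $|x|\le L$.

*Step 3: Normal approximation.* Let $\psi_i(u)=E^{**}e^{iu\bar Y_i}$ and $\psi=\prod\psi_i$. Choose $c_1$ with $C_1c_1^2=1/4$. On $\Gamma$, symmetrization and $\cos y\le1-y^2/2+y^4/24$ give

$$|\psi(u)|^2\le e^{-Vu^2+\lambda u^4}\le e^{-u^2/4},\qquad0\le u\le c_1/\delta.$$

If $\lambda u^4\le1$, then $|\psi_i-1|\le1/2$ and $\sum|\psi_i-1|^2\le\lambda u^4$. In that case, $\sum\log\psi_i=-Vu^2/2+O(|\kappa|u^3+\lambda u^4)$. If $\lambda u^4>1$, use the modulus bound alone. In both cases,

$$|\psi(u)-e^{-Vu^2/2}|\lesssim(|\kappa|u^3+\lambda u^4)e^{-u^2/8},\qquad0\le u\le c_1/\delta.\tag{S.11}$$

Now let $u\ge c_1/\delta$. Let $n_i\le k$ count the entries of $\mathbf v_i$ whose square is at least $1/(2n)$. Each such entry satisfies $u^2v_{i,r}^2\gtrsim1/k$. Sign symmetry and (S.2) therefore give

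$$|E(e^{iu\mathbf v_i\cdot\boldsymbol\varepsilon[t]}\mid\mathcal G_t)|\le1-cn_i/k.$$

By (S.1) and Lemma 4, there is a constant $0<c_2<1/3$ such that, for each such $u$,

$$\Lambda(u):=M^{-1}\sum_i|E^{**}e^{iuU_i}|\le1-3c_2+O_4(\delta).$$

Thus $P\{\Lambda(u)>1-2c_2\}\lesssim\delta^4$, with a constant independent of $u$.

Choose the cutoff $T=c_2/(\delta^2+M^{-1}\sum E^{**}D_i)$, which is fixed under $P^{**}$ and does not depend on $x$. Then $T\le\delta^{-2}$ and $E(1/T)\lesssim\delta^2$. For $c_1/\delta\le u\le T$, we have $M^{-1}\sum|\psi_i(u)|\le\Lambda(u)+c_2$. The arithmetic–geometric mean inequality gives

$$|\psi(u)|\le(1-c_2)^M+\mathbf 1\{\Lambda(u)>1-2c_2\}.$$

The integral of the right side against $du/u$ over $[c_1/\delta,\delta^{-2}]$ has expectation $O(\delta^4\log n)$. Together with (S.11), Esseen's inequality now shows that

$$\mathbf 1_\Gamma\sup_y\Big|P^{**}\Big(\sum Y_i\le y\Big)-\Phi\Big(\frac{y-\mu}{\sqrt V}\Big)\Big|=O_1(\delta^2).\tag{S.12}$$

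*Step 4: Averaging over the first level.* Use (S.9), and apply (S.12) at $y=x\pm L\delta^2$. Taylor expansion in $\mu$ and $V-1$, both of which are $O_2(\delta)$, gives

$$P^{**}(R^{**}\le x)=\Phi(x)-\phi(x)\big[\mu_0+x\{(V_0-1)/2-\zeta\}\big]+O_1(\delta^2).$$

The contribution of $\Gamma^c$ is included by Cauchy–Schwarz. Applying $E^*$ turns the left side into $G(x)$.

We have seen that $E^*V_0-1$ is a banded form. So is $E^*\zeta$, because the expected numbers of appearances of the indices $1,\dots,n$ in the resample are bounded and sum to $n$. Set $Q=E^*\{(V_0-1)/2-\zeta\}$.

It remains to bound $E^*\mu_0=\sum_t\hat w_t\sum_rA_r\pi_{t-r}$. The columns are centered, so $\sum_rA_r=0$. By (S.7), the coefficient of $\hat w_t$ vanishes for $\ell\le t\le n-\ell$. The other $O(\ell)$ coefficients are $O(\sqrt k/n)$. The coefficient vector therefore has norm $O(\delta^2)$. Since $I-H$ is a contraction, Lemma 1 gives $E^*\mu_0=O_2(\delta^2)$. ∎

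### S1.4 The coverage bound

Fix $0<\gamma<1$, and put $z=\Phi^{-1}(\gamma)$ and $L=|z|+1$. Let $\Delta$ be the supremum in Lemma 6 plus $Q^2+\delta^2$, so that $E\Delta\lesssim\delta^2$. Choose a large constant $C_2$. If $\Delta$ is below a sufficiently small constant, Taylor's formula gives

$$G(z+zQ-C_2\Delta)<\gamma<G(z+zQ+C_2\Delta).$$

Hence $|\hat u_\gamma-z-zQ|\le C_2\Delta$ outside an event of probability $O(\delta^2)$.

The variable $Q'=(|\hat{\mathbf w}|^2/n-1)/2$ is a banded form, and

$$s\hat u_\gamma-z-z(Q+Q')=s(\hat u_\gamma-z-zQ)+z(s-1)Q+z(s-1-Q').$$

By Lemma 5, $P(s>2)\lesssim1/n$ and the last two terms are $O_1(\delta^2)$. Lemma 3 therefore applies to $Z=s\hat u_\gamma$ and the banded form $z(Q+Q')$. It gives

$$P(S\le s\hat u_\gamma)=\gamma+O(\delta^2).$$

The interval covers $\beta_j$ exactly when $s\hat u_\alpha\le S\le s\hat u_{1-\alpha}$, and ties have probability zero. Its coverage is thus $1-2\alpha+O(\delta^2)$. It coincides with the post-selection interval on $\{\hat J=J\}$, which proves (2.3).

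### S1.5 The selection bound

Assume (A3), and let $P_A$ project onto the span of $\mathbf X_A$. On $\{\sum\varepsilon_t^4\le Cn\}$, Cauchy–Schwarz gives $\max_i\sum_tx_{ti}^2\varepsilon_t^2\lesssim n$. Apply Hoeffding's inequality to the signs, together with Lemmas 1 and 5. With probability $1-O(1/n)$,

$$\max_i|\mathbf X_i^T\boldsymbol\varepsilon|\lesssim\sqrt{n\log(np_n)},\qquad n/2\le|\hat{\mathbf w}|^2\le2n.\tag{S.13}$$

The rest of the argument is deterministic. The eigenvalue condition and (S.13) imply $|P_A\boldsymbol\varepsilon|^2\lesssim\#A\log(np_n)$ for $\#A\le K_n$. Note also that $\log(np_n)=o(\log n\log p_n)$.

Suppose that the current OGA set is $A\subsetneq J$. Its residual is $\mathbf g+\hat{\mathbf w}$, where $\mathbf g=(P_J-P_A)\mathbf Y$ satisfies

$$|\mathbf g|\ge\sqrt{c_0n}\,\beta_{\min}-|P_J\boldsymbol\varepsilon|\gtrsim\sqrt n\,\beta_{\min}.$$

The largest absolute inner product of this residual with a column in $J$ is

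$$\Theta=\max_{i\in J}|\mathbf X_i^T\mathbf g|\gtrsim\sqrt n\,|\mathbf g|\gtrsim n\beta_{\min}.$$

For $i\notin J$, the recovery condition gives

$$|\mathbf X_i^T(\mathbf g+\hat{\mathbf w})|\le(1-c_0)\Theta+|\mathbf X_i^T\boldsymbol\varepsilon|+\sqrt n\,|P_J\boldsymbol\varepsilon|<\Theta.$$

Columns already selected are orthogonal to the residual. OGA therefore selects exactly $J$ in its first $d$ steps.

For an earlier set $A$ on the path,

$$n\log(\mathrm{RSS}_A/\mathrm{RSS}_J)=n\log(1+|\mathbf g|^2/|\hat{\mathbf w}|^2)\gtrsim n\min(1,\beta_{\min}^2),$$

which exceeds $d\log n\log p_n$. For a later set, $\mathrm{RSS}_J-\mathrm{RSS}_A\le|P_A\boldsymbol\varepsilon|^2=o(n)$, so

$$n\log(\mathrm{RSS}_J/\mathrm{RSS}_A)\lesssim\#A\log(np_n)=o\{(\#A-d)\log n\log p_n\}$$

uniformly in $A$. Hence HDBIC chooses $J$. This completes the proof of Theorem 1. ∎

## S2 Proof of Theorem 2

First compute the interval with $J=\{1\}$. We keep the notation of Section S1, but $\mathbf v$ is now random: it is the centered and normalized vector $(y_0,\dots,y_{n-1})$.

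*The observed statistic.* The sequence $y_{t-1}\varepsilon_t$ consists of stationary, ergodic, square-integrable martingale differences. Its normalized sums are therefore asymptotically normal with variance $E(y_0^2\sigma_1^2)$ (Billingsley (1961)). Centering changes $S$ by $O_P(n^{-1/2})$, so $S$ is asymptotically normal with mean zero and variance

$$\frac{E(y_0^2\sigma_1^2)}{Ey_0^2}=1+a(1-\beta^2)\operatorname{Cov}(y_0^2,\varepsilon_0^2).$$

Sign symmetry and the ARCH recursion give

$$\operatorname{Cov}(y_0^2,\varepsilon_0^2)=\sum_{r\ge0}\beta^{2r}\operatorname{Cov}(\varepsilon_{-r}^2,\varepsilon_0^2)=\operatorname{Var}(\varepsilon_0^2)\sum_{r\ge0}(a\beta^2)^r.$$

The limiting variance is thus $\varsigma^2$. Also $|\mathbf h|^2=n\bar\varepsilon^2+S^2=O_P(1)$, so $s\to1$ in probability and $S/s\Rightarrow N(0,\varsigma^2)$.

*The resampled statistic.* By Lemma 1 and sign symmetry, each entry of $E^*B$ and of $E^*BB^T-I$ has second moment $O(1/n)$. Since $k^2/n\to0$, both tend to zero in Frobenius norm, in probability. Moreover, $E^*|\mathbf h[\tau]|^2\lesssim\delta^2|\mathbf h|^2=o_P(1)$. Hence $|E^*W|=o_P(1)$, and $E^*(\mathbf x\cdot W)^2=1+o_P(1)$ uniformly over unit vectors $\mathbf x$. This uniformity allows the random blocks $\mathbf v_i$, so $Z=\sum_i(\mathbf v_i\cdot W)^2$ satisfies $E^*Z=1+o_P(1)$.

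Sixteen moments imply $\max_{0\le t\le n}(|\varepsilon_t|+|y_t|)=O_P(n^{1/16})$. Therefore

$$\varrho:=\max_t|\hat{\mathbf w}[t]|=O_P(n^{11/48}),\qquad\max_i|\mathbf v_i|=O_P(n^{-13/48}).$$

Since $0\le Z\le\varrho^2$ and Step 1 consists of $m$ independent draws,

$$E^*(E^{**}Z-E^*Z)^2\le\varrho^2E^*Z/m=o_P(1),$$

$$E^*|E^{**}W-E^*W|^2\le E^*|W|^2/m=O_P(k/m)=o_P(1).$$

The autocovariances of $y_t$ are absolutely summable, which gives $|\mathbf A|=O_P(1)$.

Under $P^{**}$, the variable $\mathbf v\cdot\mathbf w^{**}$ is thus a sum of independent terms with total mean $\mathbf A\cdot E^{**}W=o_P(1)$ and total variance

$$E^{**}Z-\sum_i(\mathbf v_i\cdot E^{**}W)^2=1+o_P(1).$$

Each term is bounded by $\varrho\max_i|\mathbf v_i|=o_P(1)$. By Lindeberg's theorem, its conditional law tends to $N(0,1)$ in probability.

The bounds $|\boldsymbol\varepsilon^{**}|-\sqrt n=O_4(1)$ and $\mathbf 1\cdot\boldsymbol\varepsilon^{**}/\sqrt n=O_4(1)$ in the proof of Lemma 5 do not involve the design. Together with $E^*|\mathbf h^{**}|^2\lesssim|\mathbf h|^2$ and $\mathbf v\cdot\mathbf w^{**}=O_P(1)$, they give $s^{**}\to1$ in probability. Averaging over Step 1 now shows that $G(x)\to\Phi(x)$ in probability for every $x$. Hence $\hat u_\gamma\to\Phi^{-1}(\gamma)$ in probability, and the stated coverage limit follows.

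*Selection.* There is nothing to prove if $p_n=1$. If $p_n=n$, Gaussian tail bounds show that the largest absolute sample correlation between distinct columns is $O_P(\sqrt{\log n/n})$. Since $K_n\sqrt{\log n/n}\to0$, the eigenvalue and recovery conditions in (A3) hold with probability tending to one. So does (S.13): for the first column use $S=O_P(1)$, and for the others use Gaussian tails conditionally on the errors. The deterministic argument in Section S1.5 then gives $P(\hat J=\{1\})\to1$. ∎
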